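# Proximal ℓ₀ dictionary learning does not forget its initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating proximal method of Bao, Ji, Quan and Shen for ℓ₀ dictionary learning converges on every training set. We ask what happens to its limit as the training set grows, and show that part of the initial error survives however much data is used. Started with exact sparse codes near a minimizer of the expected objective, the method keeps at least a fixed fraction of its error. This holds for overcomplete dictionaries and needs no generative model. For zero initial codes and an orthogonal generating dictionary, we find the fraction exactly. Finally, from a random orthogonal dictionary and its exact codes, the method learns nothing on high-dimensional Bernoulli–Gaussian data: the whole sequence stays within a vanishing distance of its start.

## 1. Introduction

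Dictionary learning looks for unit vectors $d_1,\dots,d_m\in\mathbb R^n$, called *atoms*, such that each training signal is close to a combination of a few of them. Let $\nu$ be the empirical distribution of the signals $y_1,\dots,y_p$, and let $D=[d_1,\dots,d_m]$ with $m\ge n$. The ℓ₀ model of Bao, Ji, Quan and Shen [4], divided by $p$, is

$$\min_{D,c}\ H(D,c)=E_\nu\Big[\tfrac12|y-Dc(y)|^2+\lambda\|c(y)\|_0\Big],\qquad |d_k|=1,\quad\|c(y)\|_\infty\le M.\tag{1}$$

They give an alternating proximal method whose whole sequence converges to a critical point of (1).

### 1.1. Motivation

A training set is a sample from some source, so the limit of the method is a statistical estimator. One expects the initial dictionary to select a basin, and the remaining error to vanish as $p\to\infty$. Does it?

The code update of [4] gives a reason for doubt. With step parameter $L>1$, a zero coefficient is switched on only when its atom has correlation above $\sqrt{2\lambda L}$ with the residual. A nonzero coefficient is switched off only when it falls to $\sqrt{2\lambda/L}$. Between these thresholds, the support of a code records the past dictionaries. This affects a positive proportion of the samples, so it need not average out.

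### 1.2. Main contributions

We answer the question in the negative.

- From exact initial codes, the final distance to a local minimizer of the expected objective is at least a constant times the initial distance, when the latter is small (Theorem 4.1). The proof rests on the sufficient decrease property that also gives convergence.
- From zero initial codes, in the orthogonal model with independent coefficients, the final error is an explicit multiple of the initial error to first order (Theorem 4.2).
- From a random orthogonal start with exact codes, on Bernoulli–Gaussian data, the dictionary never moves by more than $O(n^{-1/2}\log^{3/2}n)$ (Theorem 4.3).

All three results concern infinitely many iterations, so running longer does not help.

## 2. Related work

Earlier work falls into three groups.

**Convergence of proximal methods.** The analysis in [4] builds on Bolte, Sabach and Teboulle [7] and is extended to other schemes in [5]. These results fix the training set and do not relate the limit to the source of the data.

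**Recovery of a generating dictionary.** Schnass [15] studies local identifiability for the K-SVD criterion. Recovery guarantees for alternating methods appear in [1, 12, 14], where the codes are recomputed at each iteration. Pali and Schnass [13] describe stable wrong configurations for such a method. For orthogonal Bernoulli–Gaussian models, randomly initialized descent on ℓ₁-type objectives finds the true atoms from polynomially many samples [2, 11]. Theorem 4.3 shows that the method of [4] can fail completely on these solvable instances.

**Thresholding and memory.** For a fixed dictionary, iterative hard thresholding has many fixed points and can be confined to its initial support [6, 17]. Charging support changes to the decrease of the objective, as in Proposition 3.1, is a known device; see Wachsmuth [16]. We also draw on running extrema, which are classical hysteresis operators [8], and on the near-Gaussianity of random projections [10]. Corollary 5.1 resembles the template bias studied in [3]. We know of no earlier result on how threshold memory affects the learned dictionary for large samples.

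## 3. The algorithm and the cost of changing supports

### 3.1. Problem formulation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $W_2$ for the quadratic Wasserstein distance. The operator $T_\tau$ sets to zero the entries of modulus at most $\tau$, and $\Pi_M$ clips entries to $[-M,M]$. Throughout, $n\ge2$, $\lambda>0$, $\rho>1$ and $M>\sqrt{2\lambda}$.

The *risk* of a dictionary under a distribution $\mu$ is

$$F_\mu(D)=E_\mu\min_{\|c\|_\infty\le M}\Big[\tfrac12|y-Dc|^2+\lambda\|c\|_0\Big].$$

The initial code is not specified in [4], and we consider the two natural choices. The *exact start* takes $c^0(y)$ to be a minimizer in the bracket for $D=D^0$. The *zero start* takes $c^0=0$.

### 3.2. Alternating proximal method

Iteration $t$ of Algorithm 1 in [4] has two stages.

1. **Sparse approximation.** With $L_t=\rho\|D^{t\top}D^t\|$,
$$c^{t+1}=\Pi_MT_{\sqrt{2\lambda/L_t}}\big(c^t+L_t^{-1}D^{t\top}(y-D^tc^t)\big).\tag2$$
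2. **Dictionary update.** For $k=1,\dots,m$ in turn, with $c=c^{t+1}$ and the current $D$, replace $d_k$ by the normalization of
$$\Lambda_kd_k+E_\nu[(y-Dc)c_k],\qquad\Lambda_k=\max\{\rho E_\nu c_k^2,\ \underline\ell/p\}.\tag3$$

We take the safeguard $\underline\ell$ in $(0,1]$, so it plays no role in $L_t$. By [4, Theorem 4.1], the sequence converges to a critical point $(D^\infty,c^\infty)$ of (1).

**Proposition 3.1.** *Use the exact start. Let $(D,c)$ be the state after any code update or atom update, and suppose that the values $L_t$ used so far lie in $[L_-,L_+]$. Then, with $\lambda'=\lambda(1-1/\rho)L_-/L_+$,*

$$H(D,c)+\lambda'E_\nu\#(\operatorname{supp}c\,\triangle\operatorname{supp}c^0)\le H(D^0,c^0)=F_\nu(D^0).\tag4$$

*The inequality also holds at the limit, with $\lambda'=\lambda(1-1/\rho)/\sqrt m$.*

**Proof.** By the sufficient decrease lemma for proximal gradient steps [7], atom updates do not increase $H$, and (2) lowers $H$ by at least $\frac12(1-1/\rho)L_tE_\nu|c^{t+1}-c^t|^2$.

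Nonzero entries of $c^0$ have modulus at least $\sqrt{2\lambda}$, since deleting a smaller one would lower the cost. Thus every nonzero entry at every time has modulus at least $\sqrt{2\lambda/L_+}$, and each support change costs at least $\lambda'$. For the limit, note that $\rho\sqrt m\le L_t\le\rho m$ and that the supports are eventually constant. ∎

## 4. Dependence of the limit on the initialization

Let $\operatorname{dist}(D,D_*)$ be the distance from $D$ to the set of signed column permutations of $D_*$.

**Theorem 4.1 [Inconsistency].** *Let $\mu$ have a density and bounded support, and let any $n$ atoms of $D_*$ be linearly independent. Suppose that the density is bounded below by a positive constant near each point $\sqrt{2\lambda}\,d_k^*$. Fix a sufficiently large $M$, and suppose that $D_*$ is a local minimizer of $F_\mu$.*

*There are $c_*,\delta_0>0$ with the following property. For every dictionary $D^0$ with $\|D^0-D_*\|\le\delta_0$, the method with the exact start on $p$ independent samples from $\mu$ satisfies*

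$$\liminf_{p\to\infty}\operatorname{dist}(D^\infty,D_*)\ge c_*\|D^0-D_*\|\quad\text{almost surely.}$$

**Proof.** See Appendix A.

**Remark.** The proof uses only (4) and the criticality of the limit. It therefore covers every method with these two properties, provided $\lambda'>0$ does not depend on $p$.

The zero start has a large excess objective value, which could pay for many support changes. Here we must follow the dynamics. Let $m=n$ and put $\tau=(2\lambda\rho\sqrt n)^{1/2}$. Let $x\in\mathbb R^n$ have i.i.d. symmetric coordinates with variance one and all moments finite. Assume that their law has a positive continuous density $f$ near $\tau$, and define

$$\gamma=\frac{\tau f(\tau)}{E[x_1^2-1;\ |x_1|>\tau]},\qquad\kappa=\frac{\gamma}{1-\gamma}.\tag5$$

The first denominator is the covariance of $x_1^2$ and $\mathbf 1\{|x_1|>\tau\}$, so $\gamma>0$.

**Theorem 4.2 [Retained fraction].** *Assume $\gamma<1$. Let $\Phi$ be orthogonal and let $\mu$ be the law of $\Phi x$. For every $\varepsilon>0$ there is $\delta_0>0$, independent of $\Phi$, such that the following holds for $0<\delta\le\delta_0$. If $D^0$ is orthogonal and*

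$$\|D^0-\Phi\|\le\delta,\qquad W_2(\nu,\mu)\le\delta^5,\qquad M\ge2\max_i|y_i|,$$

*then the method with the zero start satisfies*

$$\|D^\infty-\Phi-\kappa(D^0-\Phi)\|\le\varepsilon\delta.$$

**Proof.** See Appendix B.

**Remark.** For independent samples from $\mu$, the condition on $W_2$ holds almost surely for all large $p$. Section 5.1 verifies $\gamma<1$ for the usual sparse models at every threshold.

**Theorem 4.3 [No learning from a random start].** *Fix $\lambda$, $\rho$ and a bounded random variable $s$ with $Es^2=1$. Let the samples be independent copies of $\Phi x$, where $\Phi$ is orthogonal and $x_i=s_ig_i$. Here the $s_i$ are copies of $s$, the $g_i$ are standard Gaussian, and all are independent. Let $p\ge n^5$ and $M\ge2\max_i|y_i|$.*

*Use the exact start from an independent Haar-distributed orthogonal $D^0$. With probability tending to one as $n\to\infty$, uniformly in $p$,*

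$$\sup_{t\ge0}\|D^t-D^0\|\le C\varepsilon_n,\qquad\varepsilon_n=n^{-1/2}\log^{3/2}n,$$

*where $C$ depends only on $\lambda$, $\rho$ and the law of $s$. In particular, every learned atom has inner product $O(\varepsilon_n)$ with every atom of $\Phi$.*

**Proof.** See Appendix C.

## 5. Examples

### 5.1. Sparse coefficient models

Let $x_1=sg$, where $g$ is standard Gaussian and independent of $s$, $Es^2=1$, and $s$ has all moments. This includes Laplace and Bernoulli–Gaussian coefficients, with or without Gaussian noise. Put $K(t)=E[g^2;|g|>t]$. Integration by parts gives

$$E[x_1^2-1;|x_1|>\tau]-2\tau f(\tau)=E\big[(s^2-1)K(\tau/|s|)\big].$$

The right side is positive unless $s^2$ is constant, because $K$ is strictly decreasing. Hence $0<\kappa<1$ for every such non-Gaussian law, and $\kappa=1$ for the Gaussian law. For Laplace coefficients, (5) gives

$$\kappa=\frac1{1+\sqrt2\,\tau}.$$

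At $\tau=1$, about 41% of a small initial error remains.

When $\kappa<1$, the error can be removed by restarting from the orthogonal matrix nearest to $D^\infty$, with zero codes. Indeed, $\Phi+\kappa(D^0-\Phi)$ is within $O(\delta^2)$ of the orthogonal group. So for small $\delta\ge W_2(\nu,\mu)^{1/5}$, each restart replaces the error bound $\delta$ by $(\kappa+3\varepsilon)\delta$. A growing number of restarts therefore gives a locally consistent estimator.

### 5.2. Denoising

The denoising experiments of [4] take $\lambda$ proportional to the noise variance. With that scaling, strong noise cannot be offset by more data.

**Corollary 5.1.** *Let the samples be independent copies of $w+\sigma g$, where $E|w|^2<\infty$ and $g\sim N(0,I_n)$. Let $\lambda=\lambda_0\sigma^2$ and $M\ge2\max_i|y_i|$. For every $\delta>0$ there is $\sigma_0$ such that, for each $\sigma\ge\sigma_0$ and almost surely for all large $p$, the zero start from every orthogonal $D^0$ gives $\|D^\infty-D^0\|\le\delta$.*

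**Proof.** Divide the data by $\sigma$. Their law tends to $N(0,I_n)$ in $W_2$ as $\sigma\to\infty$. This limit has independent coordinates in every orthonormal basis, so Theorem 4.2 applies with $\Phi=D^0$. ∎

## 6. Summary

In the settings above, the limit of the proximal ℓ₀ method depends on its initial dictionary in a way that more samples do not remove. The dependence is carried by the supports of the codes. Two cases remain open: the zero start for overcomplete dictionaries, and the analogue of Theorem 4.3 for the zero start.

## Appendix A. Proof of Theorem 4.1

Put $\delta=\|D^0-D_*\|$, which we may assume positive. Constants do not depend on $D^0$ or $p$. For a support $S$ with $\#S\le n$, define

$$e_S(D,y)=\tfrac12\operatorname{dist}(y,\operatorname{span}\{d_k:k\in S\})^2+\lambda\#S.$$

Near $D_*$ this function is smooth and invariant under rescaling of columns. Its gradient in $D$ is $-(y-Dc_S)c_S^\top$, where $c_S$ is the least squares code on $S$. Take $M$ larger than all these least squares coefficients. Then $F_\mu=E_\mu\min_Se_S$ near $D_*$, and $D_*$ is a local minimizer of this expression in $\mathbb R^{n\times m}$.

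Let $S_0(y)$ and $S_*(y)$ be optimal supports for $D^0$ and $D_*$. Supports of size $n$ all give the constant $\lambda n$. Apart from this, different supports give different polynomials in $y$. Since $\mu$ has a density, the probability that $e_{S_0}$ and $e_{S_*}$ are different functions tends to zero with $\delta$.

Put $G_0(D)=E_\mu e_{S_0}(D,y)$ and $G_*(D)=E_\mu e_{S_*}(D,y)$. As $G_*\ge F_\mu$ with equality at $D_*$,

$$\nabla G_*(D_*)=0,\qquad F_\mu(D^0)\le F_\mu(D_*)+C\delta^2.\tag6$$

**Lemma A.1.** *There is $c_1>0$ such that $\|\nabla G_0(D_*)\|\ge c_1\delta$ for small $\delta$.*

**Proof.** Let $\phi=e_{S_0}-e_{S_*}$, so that $\phi(D_*,y)\ge0\ge\phi(D^0,y)$. Taylor's formula and (6) give

$$\langle\nabla G_0(D_*),D_*-D^0\rangle\ge E_\mu\phi(D_*,y)-o(\delta^2).$$

Choose $k$ with $d_k^0=d_k^*\cos\vartheta+u\sin\vartheta$, where $u\perp d_k^*$ is a unit vector and $\vartheta\ge\delta/\sqrt m$. Put $\tau=\sqrt{2\lambda}$. In a fixed small ball around $\tau d_k^*$, only $\emptyset$ and $\{k\}$ can be optimal for dictionaries near $D_*$. Indeed, other atoms have correlation below $\tau$, and larger supports cost at least $2\lambda>|y|^2/2$.

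For a fixed small $b>0$, consider the signals

$$y=(\tau+t)d_k^*+w,\qquad w\perp d_k^*,\quad|w|\le b,\quad\langle w,u\rangle\le-b/2,\quad0<t<b\vartheta/4.$$

They satisfy $\langle d_k^0,y\rangle<\tau<\langle d_k^*,y\rangle$. Hence $S_0=\emptyset$, $S_*=\{k\}$ and $\phi(D_*,y)\ge\tau t$. Integration shows that $E_\mu\phi(D_*,y)$ is at least a constant times $\vartheta^2$. ∎

Almost surely, the empirical averages of $\min_Se_S$, $e_{S_0}$ and $\nabla e_{S_0}$ converge uniformly near the signed permutations of $D_*$, since these functions are uniformly Lipschitz in $D$. Suppose that, for infinitely many $p$, $D^\infty$ is within $c_*\delta$ of one signed permutation $D'$, where $c_*\le1$. Then $F_\mu(D^\infty)\ge F_\mu(D_*)$. By (4) and (6), for large such $p$,

$$\nu\{\operatorname{supp}c^\infty\ne S_0\}\le C\delta^2.\tag7$$

Inequalities (4), (6) and (7) give $G_0(D')\le F_\mu(D_*)+C\delta$. If $D'$ moved atom $k$ to another position, the signals near $\tau d_k^*$ would give $G_*(D')>F_\mu(D_*)$. This is impossible for small $\delta$, because $G_0(D')\to G_*(D')$. So $D'$ differs from $D_*$ only by signs. These do not affect $e_S$, and we may take $D'=D_*$.

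Criticality in the codes implies that $c^\infty=c_{S_0}$ outside the set in (7). Criticality in the atoms says that the part of $E_\nu[(y-D^\infty c^\infty)c^{\infty\top}]$ tangent to the unit spheres vanishes. Each $\nabla e_S$ is tangent, and all integrands are bounded. Thus (7) gives $\|\nabla G_0(D^\infty)\|\le C\delta^2$ for large $p$.

Lemma A.1 now yields $c_1\delta\le Cc_*\delta+C\delta^2$, which is false for small $c_*$ and $\delta_0$. ∎

## Appendix B. Proof of Theorem 4.2

We derive a first-order system with memory, solve it, and show that small errors do not accumulate in it. Rotate so that $\Phi=I$. Constants may depend on $n,\rho,\lambda$ and the law of $x$, but never on time.

Put $\psi=T_\tau x$, $a=E\psi_1^2$, $b=P(|x_1|>\tau)$, and

$$h=\frac1{\rho\sqrt n},\qquad\alpha_t=1-(1-h)^t,\qquad\beta_t=\frac h{\alpha_{t+1}},\qquad\omega_t=\frac1{1+(\rho-1)\alpha_{t+1}},$$

$$\theta=b/a<1,\qquad q=2\tau f(\tau)/a=2\gamma(1-\theta).$$

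Then $\beta_t\in[h,1]$, $\beta_0=1$ and $\omega_t\in[1/\rho,1]$.

For a matrix $A$ with zero diagonal, define a random vector $J_\alpha A\in L^2$. The map and its adjoint are

$$(J_\alpha A)_k=\sum_{j\ne k}\big[A_{jk}(x_j-\alpha\psi_j)-\alpha A_{kj}\psi_j\big],$$

$$(J_\alpha^*z)_{jk}=E[(x_j-\alpha\psi_j)z_k]-\alpha E[\psi_kz_j]\qquad(j\ne k).$$

The entry $(J_\alpha A)_k$ does not depend on $x_k$. By independence and symmetry, $J=J_1$ is an isometry.

The first-order system, with extrema taken entrywise for each $x$, is

$$\begin{aligned}\xi^t&=J_{\alpha_t}A^t,\qquad\bar\xi^t=\tfrac12\big(\max_{s\le t}\xi^s+\min_{s\le t}\xi^s\big),\\z^{t+1}&=(1-\beta_t)z^t+\beta_t(\theta\xi^t+q\bar\xi^t),\\A^{t+1}&=(1-\omega_t)A^t+\omega_tJ^*_{\alpha_{t+1}}z^{t+1}.\end{aligned}\tag8$$

**Lemma B.1.** *Fix $R$, and let $A^s$ be the off-diagonal part of $D^s$. Define $\xi,\bar\xi,z$ by (8). If $\|D^s-I\|\le R\delta$ for all $s\le t$, then the last line of (8) holds with error $o(\delta)$, uniformly in $t$. Also $D^{t+1}=I+A^{t+1}+O(\delta^2)$.*

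**Proof.** We have $L_s=h^{-1}+O(\delta^2)$ and $\tau_s:=\sqrt{2\lambda L_s}=\tau+O(\delta^2)$. Thresholding shrinks vectors, and the singular values of $D^s$ are close to one. Induction in (2) therefore gives $|c^s|\le2|y|$ for $s\le t+1$, and clipping has no effect.

Couple $y\sim\nu$ with $x$ so that $E|y-x|^2\le\delta^{10}$, and put $N=1+|x|$. The events $|y-x|>\delta^2$ and $|x|>\delta^{-1/2}$ contribute $O(\delta^2)$ to the expectations below, and we discard them.

*Codes.* Put $X^s=D^{s\top}y-(D^{s\top}D^s-I)c^s$. Step (2) thresholds $(1-L_s^{-1})c^s+L_s^{-1}X^s$ at $\tau_s/L_s$, and

$$X^s=x+A^{s\top}x-(A^s+A^{s\top})c^s+O(\delta^2N)=x+O(\delta N).\tag9$$

Entry $k$ stays zero until $|X_k^s|>\tau_s$. Afterwards $X_k^s$ keeps its sign, and the number being thresholded has modulus at least $(2-h)h\tau-o(1)$. This exceeds the threshold, so the entry is never switched off.

Let $\chi_k^s$ indicate that $|X_k^u|>\tau_u$ for some $u\le s$. Then $e^s=c^s-\alpha_s\psi$ satisfies

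$$e_k^{s+1}=(1-h)e_k^s+h(\chi_k^sX_k^s-\psi_k)+O(\delta^2N).\tag{10}$$

Call $k$ *borderline* if $\big||x_k|-\tau\big|\le C\delta N$, with $C$ large enough for (9). For any other $k$, we have $\chi_k^s=\mathbf 1_k:=\mathbf 1\{|x_k|>\tau\}$ and $e_k^s=O(\delta N)$. The event that some entry is borderline has probability $O(\delta)$, and the event that two are has probability $O(\delta^2)$. Both bounds remain valid with any fixed power of $N$ as a weight.

If no entry other than $k$ is borderline, (9) gives $X_k^s=x_k+\xi_k^s+O(\delta^2N)$ for all $s\le t$. Write

$$\chi_k^sX_k^s-\psi_k=\mathbf 1_k(X_k^s-x_k)+(\chi_k^s-\mathbf 1_k)X_k^s.$$

Up to shifts of size $O(\delta^2N)$, the event $\chi_k^s=1$ is

$$x_k>\tau-\max_{u\le s}\xi_k^u\quad\text{or}\quad x_k<-\tau-\min_{u\le s}\xi_k^u.$$

Let $w$ be $x_j$ or $\psi_j$ with $j\ne k$. Integrating over $x_k$ first and using the continuity of $f$, we get

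$$E[w(\chi_k^sX_k^s-\psi_k)]=E\big[w\big(b\,\xi_k^s+2\tau f(\tau)\bar\xi_k^s\big)\big]+o(\delta).$$

With $\alpha=\alpha_{t+1}$, summing (10) gives

$$E[we_k^{t+1}]=\alpha a\,E[wz_k^{t+1}]+o(\delta).\tag{11}$$

*Atoms.* Write $c=c^{t+1}$, $e=e^{t+1}$ and $V=E[cc^\top]$. The borderline estimates give $V_{kk}=\alpha^2a+O(\delta)$ and, for $j\ne k$,

$$V_{jk}=\alpha E[\psi_je_k+\psi_ke_j]+O(\delta^2)=O(\delta).$$

Since $\mu$ is not finitely supported, $W_2(\nu,\mu)\le\delta^5$ forces $p\to\infty$ as $\delta\to0$. Hence $\Lambda_k=\rho V_{kk}$, and the vector in (3) equals

$$(\rho-1)V_{kk}d_k+E[yc_k]-\sum_{l\ne k}V_{lk}d_l.$$

Inductively in $k$, the current dictionary is $I+O(\delta)$. Entry $k$ of this vector is $\alpha a/\omega_t+O(\delta)$, and entry $j\ne k$ is

$$(\rho-1)\alpha^2aA_{jk}^t+E[(x_j-\alpha\psi_j)e_k]-\alpha E[\psi_ke_j]+O(\delta^2).$$

Insert (11) and normalize. ∎

**Lemma B.2.** *For skew-symmetric $W$, the solution of (8) with $A^0=W$ is $A^t=u_tW$, $z^t=v_tW^\top x$. The scalars $u_t$ move monotonically from $1$ to $\kappa$, and $v_t\to\kappa$.*

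**Proof.** For every $\alpha$, we have $J_\alpha W=W^\top x$ and $J_\alpha^*(W^\top x)=W$. Put $\vartheta=\theta+q/2<1$, and define $u_0=v_0=1$ and

$$v_{t+1}=(1-\beta_t)v_t+\beta_t\big(\vartheta u_t+(1-\vartheta)\kappa\big),\qquad u_{t+1}=(1-\omega_t)u_t+\omega_tv_{t+1}.$$

Then $(u_t-\kappa,v_t-\kappa)=(1-\kappa)(\tilde u_t,\tilde v_t)$, where $(\tilde u,\tilde v)$ solves the homogeneous recursion from $(1,1)$. Induction gives

$$0\le\tilde v_t\le\tilde u_t,\qquad\tilde u_{t+1}\le\big(1-h(1-\vartheta)/\rho\big)\tilde u_t.$$

So $u_t$ is monotone, and $\bar\xi^t=\frac12(1+u_t)W^\top x$. Since $(1-\vartheta)\kappa=q/2$, the recursion is exactly (8). ∎

**Lemma B.3.** *Fix $R$. For every $\varepsilon\in(0,1)$ there is $\varepsilon'>0$ with the following property. Let $W$ be skew-symmetric with $\|W\|\le1$, and let $\|A^0-W\|\le\varepsilon'$. Suppose that, for all $t<T'$, $\|A^t\|\le R$ and the last line of (8) holds with error at most $\varepsilon'$. Then $\|A^t-u_tW\|\le C\varepsilon$ for all $t\le T'$, with $C$ independent of $\varepsilon$ and $T'$.*

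**Proof.** Choose $T$ so that $1-\alpha_T$, $|u_T-\kappa|$ and $|v_T-\kappa|$ are at most $\varepsilon$. Each step of (8) is Lipschitz in the earlier matrices. A small $\varepsilon'\le\varepsilon$ therefore gives $\|A^t-u_tW\|\le\varepsilon$ up to time $T$.

For $T\le t\le T'$, put $U^t=A^t-\kappa W$ and $V^t=J^*z^t-\kappa W$. Let $\zeta=W^\top x$, and let $\zeta^\pm$ be the entrywise maximum and minimum of $\zeta$ and $\kappa\zeta$. For any sequence $U$ on this time interval, define

$$\mathcal F(U)^t=\tfrac12J^*\Big[\max\big\{\zeta^+,\max_{T\le s\le t}(\kappa\zeta+JU^s)\big\}+\min\big\{\zeta^-,\min_{T\le s\le t}(\kappa\zeta+JU^s)\big\}-\zeta^+-\zeta^-\Big].$$

The running extrema of $\xi$ at time $T$ are $\zeta^\pm+O(\varepsilon N)$, and replacing $J_{\alpha_t}$ by $J$ costs $O(\varepsilon)$. Also $J^*J=I$ and $\theta\kappa+q(1+\kappa)/2=\kappa$. Hence $U^T,V^T=O(\varepsilon)$ and

$$\begin{aligned}V^{t+1}&=(1-\beta_t)V^t+\beta_t\big(\theta U^t+q\mathcal F(U)^t\big)+O(\varepsilon),\\U^{t+1}&=(1-\omega_t)U^t+\omega_tV^{t+1}+O(\varepsilon).\end{aligned}\tag{12}$$

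Let $\mathcal SG$ be the $U$-component of the solution of (12) with zero initial state, no errors, and a given input $G$ in place of $\mathcal F(U)$. Write

$$\|U\|_\infty=\max_t\|U^t\|,\qquad\operatorname{TV}(U)=\|U^T\|+\sum_t\|U^{t+1}-U^t\|.$$

An averaging recursion $v^{t+1}=(1-\beta_t)v^t+\beta_tw^t$ started at zero increases neither norm. For TV, this follows by telescoping $|v^{t+1}-v^t|=|v^t-w^t|-|v^{t+1}-w^t|$. Thus $\mathcal S$ has norm at most $q/(1-\theta)=2\gamma$ for both norms. Since $\beta_t$ and $\omega_t$ are bounded below, the errors in (12) can be absorbed in the inputs. With $\mathcal P=\mathcal S\mathcal F$, this gives

$$\|U-\mathcal PU\|_\infty\le C\varepsilon.\tag{13}$$

The map $\mathcal F$ has three properties.

1. It is Lipschitz for $\|\cdot\|_\infty$.
2. $\operatorname{TV}(\mathcal F(U))\le C\|U\|_\infty$. For fixed $x$, each running extremum is monotone and moves by at most $CN\|U\|_\infty$ in total, while $\|J^*w\|\le CE[N|w|]$.
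3. $\operatorname{TV}(\mathcal F(U))\le\frac12\operatorname{TV}(U)$. At each time, at most one of the two extrema of entry $k$ moves, by at most $|(J(U^t-U^{t-1}))_k|$, where $U^{T-1}=0$. Now use that $J$ is an isometry.

By properties 2 and 3,

$$\|\mathcal P^jU\|_\infty\le\operatorname{TV}(\mathcal P^jU)\le C\gamma^{j-1}\|U\|_\infty.$$

Fix $j$ with $C\gamma^{j-1}\le\frac12$. By property 1 and (13), $\|U-\mathcal P^jU\|_\infty\le C'\varepsilon$. Therefore $\|U\|_\infty\le2C'\varepsilon$. ∎

To prove the theorem, take $R=\kappa+2$ and $W=(D^0-D^{0\top})/(2\delta)$. Orthogonality gives $D^0-I=\delta W+O(\delta^2)$. System (8) is positively homogeneous, so Lemma B.3 applies to $A^t/\delta$.

Suppose that $\|D^s-I\|\le R\delta$ for $s\le t$. For small $\delta$, Lemmas B.1 and B.3 give

$$\|D^{t+1}-I-u_{t+1}(D^0-I)\|\le C\varepsilon\delta.$$

For small $\varepsilon$ this implies $\|D^{t+1}-I\|\le R\delta$, so the estimate holds for every $t$. Let $t\to\infty$ and rename $\varepsilon$. ∎

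## Appendix C. Proof of Theorem 4.3

Constants here depend only on $\lambda$, $\rho$ and the law of $s$. Rotate so that $D^0=I$. Given the $s_i$, the signal has law $N(0,\Sigma)$, where $\Sigma=Q^\top\operatorname{diag}(s_i^2)Q$ and $Q$ is Haar distributed.

Put $\tau=\sqrt{2\lambda}$, $\psi=T_\tau y=c^0$, $r=y-\psi$ and $\mathbf 1_k=\mathbf 1\{|y_k|>\tau\}$. For standard Gaussian $g$, let $a=E[g^2;|g|>\tau]$ and $b=P(|g|>\tau)$. Then $a>b$.

**Lemma C.1.** *The following hold with probability tending to one.*

*(i) Let $u,v\in\{\psi,r\}$, and let $w=1$, or $w=\mathbf 1_k$ with $k\notin\{j,l\}$. Then $E_\nu[u_jv_lw]$ differs from its value under $N(0,I)$ by at most $C\varepsilon_n/n$ if $j\ne l$, and by at most $C\varepsilon_n$ if $j=l$.*

*(ii) For every $z\in\mathbb R^n$, $E_\nu\langle z,\psi\rangle^4+E_\nu\langle z,r\rangle^4\le C|z|^4$.*

**Proof.** Put $\ell=\sqrt{\log n/n}$, so that $\ell^3=\varepsilon_n/n$. Concentration on the sphere and a union bound give, with probability tending to one,

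$$\max_{i,j}|Q_{ij}|\le C\ell,\qquad\Big|\sum_iQ_{ij}Q_{il}Q_{ih}^2\Big|\le C\ell^3\quad(j\ne l).\tag{14}$$

For the second bound, assume by symmetry that $l\ne h$, and condition on columns $j$ and $h$. Column $l$ is then uniform on the unit sphere of a subspace of dimension at least $n-2$. The vector $(Q_{ij}Q_{ih}^2)_i$ has norm $O(\ell^2)$ by the first bound.

Fix such a $Q$. We first treat the law of $y$ itself.

For (i), the conditional expectation is a bounded function of a covariance block $I+\Gamma$ of size at most three, and it is smooth near $\Gamma=0$. The entries $\Gamma_{jl}=\sum_i(s_i^2-1)Q_{ij}Q_{il}$ have mean zero and third absolute moment $O(\ell^3)$. This settles the case $j=l$.

For $j\ne l$, expand to second order, with expected remainder $O(\ell^3)$. The integrand is odd in $y_j$, odd in $y_l$ and even in $y_k$. So only the monomials $\Gamma_{jl}$, $\Gamma_{jl}\Gamma_{hh}$ and $\Gamma_{jk}\Gamma_{kl}$ occur. Their expectations are $O(\ell^3)$ by (14).

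For (ii), we use the Gaussian Hölder inequality [9]: if $y\sim N(0,\Sigma)$ and $\Sigma\preceq K\operatorname{diag}\Sigma$, then nonnegative functions $f_j$ satisfy

$$E\prod_jf_j(y_j)\le\prod_j\big(Ef_j(y_j)^K\big)^{1/K}.$$

Let $s^2\le B$. When all $\Sigma_{jj}\ge\frac12$, we may take $K=2B$. Each $u_j$ is an odd function of $y_j$ with $|u_j|\le|y_j|$. Hence, conditionally on the $s_i$,

$$Ee^{\langle z,u\rangle}\le\prod_j\big(E\cosh(Kz_jy_j)\big)^{1/K}\le e^{B^2|z|^2}.$$

By Hoeffding's inequality, the event that some $\Sigma_{jj}<\frac12$ has probability at most $ne^{-n/(C\log n)}$. On that event the conditional fourth moment is $O(n^2|z|^4)$. This proves (ii) for the law of $y$.

Finally, there are $O(n^4)$ products of at most four of the variables $\psi_j,r_j,\mathbf 1_j$, and each has bounded tenth moment. By the Marcinkiewicz–Zygmund inequality, each empirical mean has error above $n^{-2}$ with probability $O((n^4/p)^5)=O(n^{-5})$. Errors of size $n^{-2}$ preserve both (i) and (ii). ∎

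Let $\lambda'=\lambda(1-1/\rho)/2$, and let $\widehat H(D,c)$ be the left side of (4) with this $\lambda'$.

**Lemma C.2.** *There are $c_1,\delta_1>0$ such that, for large $n$ and on the event of Lemma C.1, every dictionary $D=I+A$ with $\|A\|\le\delta_1$ and every code $c=\psi+e$ satisfy*

$$\widehat H(D,c)-H(I,\psi)\ge c_1\big(\|A\|^2+E_\nu|e|^2\big)-C\varepsilon_n\|A\|.$$

**Proof.** Put $\xi=A^\top r-A\psi-A^\top A\psi$. Expanding $y-Dc=r-A\psi-De$ gives

$$\tfrac12|y-Dc|^2-\tfrac12|r|^2=-\langle r,A\psi\rangle+\tfrac12|A\psi|^2-\langle r+\xi,e\rangle+\tfrac12|De|^2.$$

Fix $\eta\in(0,1)$ so small that

$$\frac b{1-\eta}<a,\qquad\frac{(\tau+\eta)^2}{2(1-\eta)}\le\lambda+\lambda',\qquad\eta(\tau+\lambda)\le\lambda',\qquad\eta\le(1-\eta)\tau.$$

If $\delta_1\le\eta/4$, then $\frac12|De|^2\ge\frac{1-\eta}2|e|^2+\frac\eta4|e|^2$. Let $q_k$ be $-(r_k+\xi_k)e_k+\frac{1-\eta}2e_k^2$ plus the change of penalty at entry $k$. That change is $\lambda+\lambda'$ if the entry is switched on, $\lambda'-\lambda$ if it is switched off, and zero otherwise. We claim that

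$$q_k\ge-\frac{\mathbf 1_k\,\xi_k^2}{2(1-\eta)}-C\xi_k^4.\tag{15}$$

There are four cases.

- If the entry stays zero, then $q_k=0$.
- If it stays nonzero, then $r_k=0$, and completing the square gives (15).
- If it is switched and $|\xi_k|\le\eta$, then $q_k\ge0$ by the choice of $\eta$. Here we use $|r_k|\le\tau$ when it is switched on, and $r_k=0$, $|e_k|>\tau$ when it is switched off.
- If it is switched and $|\xi_k|>\eta$, then $q_k\ge-C(1+\xi_k^2)\ge-C'\xi_k^4$.

Lemma C.1(ii) and Minkowski's inequality give $E_\nu|Z\psi|^4+E_\nu|Zr|^4\le C\|Z\|^4$ for every matrix $Z$. In particular, $E_\nu|\xi|^4\le C\|A\|^4$.

Since the atoms have unit length, the diagonal of $A$ has norm $O(\|A\|^2)$. So $\xi$ differs by $O(\|A\|^2)$ in $L^2(\nu)$ from the vector with entries $\sum_{j\ne k}(A_{jk}r_j-A_{kj}\psi_j)$. By Lemma C.1(i), the relevant second moment matrices are within $C\varepsilon_n$ of their Gaussian values in operator norm. Hence

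$$\sum_kE_\nu[\mathbf 1_k\xi_k^2]\le(b+C\varepsilon_n+C\|A\|)\|A\|^2,$$

$$E_\nu|A\psi|^2\ge(a-C\varepsilon_n)\|A\|^2,\qquad\|E_\nu[r\psi^\top]\|\le C\varepsilon_n.$$

Sum (15) over $k$ and take expectations. Since $a>b/(1-\eta)$, the lemma follows for small $\delta_1$ and large $n$. ∎

We now show, by induction over the individual code and atom updates, that $\|D-I\|\le\delta_1$ throughout. Suppose this holds up to the current state. For small $\delta_1$, the values $L_t$ used so far lie in $[\rho\sqrt n,2\rho\sqrt n]$. Proposition 3.1 gives $\widehat H\le H(I,\psi)$, and Lemma C.2 then gives

$$\|A\|+(E_\nu|e|^2)^{1/2}\le C\varepsilon_n.\tag{16}$$

A code update leaves $D$ unchanged. In an atom update, $\Lambda_k\ge a/2$ for large $n$. By Lemma C.1, (16) and the Cauchy–Schwarz inequality,

$$\big|E_\nu[(y-Dc)c_k]\big|\le|E_\nu[r\psi_k]|+|E_\nu[re_k]|+\big|E_\nu[(A\psi+De)c_k]\big|\le C\varepsilon_n.$$

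The atom therefore moves by $O(\varepsilon_n)$, and the next state again satisfies $\|D-I\|\le\delta_1$ for large $n$. Thus (16) holds at every state, with the same constant. The statement about inner products follows from the first bound in (14). ∎
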